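# Braess's Paradox Without Cycles: Optimal Hardness of Network Design for Linear and Polynomial Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deleting edges from a network can reduce the travel time of selfish users. With linear latency functions, keeping every edge is within a factor of 4/3 of the best subnetwork, and Roughgarden proved that achieving any smaller constant is NP-hard. His reduction is from the problem of finding two disjoint directed paths. That problem is easy in acyclic graphs, which leaves room for a better algorithm in networks without cycles.

We show that there is no such algorithm unless $P=NP$. Single-commodity network design with linear latency functions is NP-hard to approximate within $4/3-\epsilon$, even in simple acyclic networks of maximum degree three. The same instances remain hard when edge directions are ignored, and when the designer may levy taxes that count toward the users' cost.

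More generally, consider any class of latency functions that contains the constants and an unbounded function and is closed under rescaling. On the same networks, the approximation threshold is exactly the price of anarchy of the class. For polynomials of degree at most $p$ with non-negative coefficients, it is $(1-p(p+1)^{-(p+1)/p})^{-1}$.

## 1 Introduction

### Selfish Routing and Braess's Paradox

In selfish routing, infinitesimal users travel from a source $s$ to a sink $t$, and the delay on an edge is a function of its load. At equilibrium, everyone uses a fastest path.

Braess [5] observed that an additional edge can slow everyone down. In the standard example, edges $(s,v)$ and $(w,t)$ have latency $x$, and edges $(s,w)$ and $(v,t)$ have latency 1. One unit of traffic splits evenly and needs time $3/2$. If we add an edge $(v,w)$ of latency zero, all the traffic moves onto it and needs time 2.

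### Network Design

The *network design problem* asks for the subgraph with the smallest equilibrium latency. Roughgarden [17] showed that it is NP-hard to beat the *trivial algorithm*, which deletes nothing. The threshold is $4/3$ for linear latency functions, and $\lfloor n/2\rfloor$ for arbitrary ones in $n$-vertex networks. For polynomials of degree $p$, he determined it up to a constant factor as $\Theta(p/\ln p)$.

His $\lfloor n/2\rfloor$ bound uses latency functions steep enough to act as exact capacities. Linear functions and polynomials of fixed degree cannot do this, so those reductions start from the problem of finding two disjoint directed paths. The $4/3$ bound has been carried over to optimal taxes by Cole, Dodis, and Roughgarden [6], and to capacity investment by Bhaskar, Ligett, and Schulman [4].

However, two disjoint paths can be found in polynomial time in acyclic graphs [9] and in undirected graphs [15]. The authors of [4] point out the acyclic case, and stress that their hardness result depends on allowing general topologies. Acyclic networks are a natural case to consider: some optimal subnetwork is always acyclic, so an acyclic input amounts to telling the designer a topological order of a solution.

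Positive results are known under other restrictions. The paradox does not occur in series-parallel networks [14]. Fotakis, Kaporis, and Spirakis [11] decide in polynomial time whether deletions can achieve the socially optimal cost when the latency functions are linear and strictly increasing. They also give a subexponential additive approximation scheme for linear instances whose paths are few and short. We know of no published inapproximability bound for linear latency functions in acyclic networks.

### Our Results

We prove the following for simple networks of maximum degree three, both directed acyclic and undirected.

- With linear latency functions, network design is NP-hard to approximate within $4/3-\epsilon$ (Section 4).
- Suppose that a class $\mathcal L$ contains the constants and an unbounded function, and is closed under rescaling either axis. Then network design is NP-hard to approximate within any constant below the price of anarchy $\alpha(\mathcal L)$ (Subsection 5.1).
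- The same bounds hold for a designer who may make streets one-way, or levy taxes that count toward the objective (Subsection 5.2).

The trivial algorithm matches each bound. For the classes it covers, the second result is a generic reduction of the kind requested in [17, Open Question 4]. In particular, it closes the constant-factor gap in [17] for polynomials of every fixed degree.

### Our Techniques

Since the existence of two disjoint paths is easy to decide, we look instead at how much traffic two disjoint subnetworks can carry. We construct an acyclic *switch* in which a red route and a blue route must cross. If a given formula is satisfiable, they cross at almost no cost. If it is far from satisfiable, then every short red path cuts off nearly all of the blue capacity.

The basic layer is the variable-and-clause gadget of Even, Itai, and Shamir [8]. Combined with the PCP theorem, it removes a constant fraction of the blue capacity. Placing layers one after another would not compound this loss, because the surviving flow could redistribute itself. We therefore nest the layers in a tree and send a single red path through all of them, so that the red path itself separates the branches. Repeating the tree in series for red and in parallel for blue makes shortcuts too slow for red.

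We insert the switch into the Braess network as in [17, Theorem 3.3]. For nonlinear functions we apply this step recursively. Fotakis, Kaporis, Lianeas, and Spirakis [10] earlier used recursive substitution into a disjoint-paths reduction, for bottleneck routing games.

For undirected networks alone, another natural starting point is the hardness of two disjoint paths with two capacity levels, due to Guruswami et al. [12] (see also [19]). It does not help in acyclic networks, where the algorithm of [9] still works when each path has its own set of permitted edges.

### Organization

Section 2 gives definitions and known facts. Section 3 constructs the switch, and Section 4 applies it to linear latency functions. Section 5 contains the extensions, and Section 6 poses two questions.

## 2 Preliminaries

### 2.1 The Model

A *network* $G$ is a directed graph with a non-negative, continuous, non-decreasing latency function $\ell_e$ on each edge. *Linear* functions have the form $ax+b$ with $a,b\ge0$. The *degree* of a vertex counts both incoming and outgoing edges.

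An $s$-$t$ *flow* $f$ assigns non-negative weights to simple $s$-$t$ paths. Its *value* is the total weight, and its *flow paths* are the paths of positive weight. We write $f_e$ for the load on edge $e$. The latency of a path is the sum of $\ell_e(f_e)$ over its edges, and the *cost* of $f$ is $\sum_e f_e\ell_e(f_e)$. A *Nash flow* is one in which every flow path has minimum latency. Two flows are *disjoint* if no vertex lies on a flow path of both.

**Proposition 2.1** *Let $G$ contain an $s$-$t$ path, and let $r>0$.*

- (a) *There is a Nash flow of value $r$ whose loaded edges form an acyclic graph. All flow paths of all Nash flows of value $r$ have the same latency, denoted $L(G,r)$.*
- (b) *If $f$ is a Nash flow and $d(v)$ is the least latency of an $s$-$v$ path, then $d(w)-d(v)=\ell_e(f_e)$ for every edge $e=(v,w)$ with $f_e>0$.*
- (c) *$L(G,r)$ is non-decreasing in $r$.*
- (d) *Every flow of value $2r$ has cost at least $r\cdot L(G,r)$.*

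Part (a) follows from [3], and (c) is due to Hall [13]. Parts (a)–(c) appear in [17, Section 2]. Part (d) is the bicriteria theorem of Roughgarden and Tardos [18].

We let $L(G,0)$ be the $s$-$t$ distance in the empty network, and put $L=\infty$ if there is no $s$-$t$ path. The network design problem is to minimize $L(H,r)$ over the subgraphs $H$ of $G$.

### 2.2 Undirected Networks

In an undirected network, an edge may be used in either direction, and its latency depends on its total load. The equilibrium latency is again unique, by the convex program of [3]. For an acyclic network $G$, let $\overline G$ be obtained by adding the reverse of each edge, with the same latency function.

**Proposition 2.2** *The undirected network underlying $G$ has equilibrium latency $L(\overline G,r)$.*

*Proof:* An acyclic Nash flow of $\overline G$ uses at most one direction of each edge. When we view it as an undirected flow, its flow paths keep their latencies and no other path becomes faster. ■

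### 2.3 The Trivial Algorithm

**Definition 2.3** A class $\mathcal L$ of latency functions is *admissible* if it contains all non-negative constants, contains an unbounded function, and contains $x\mapsto a\,\ell(bx)$ whenever $\ell\in\mathcal L$ and $a,b>0$. Its *price of anarchy* is

$$\alpha(\mathcal L)=\sup\left\{\frac{r\,\ell(r)}{y\,\ell(y)+(r-y)\,\ell(r)}\;:\;\ell\in\mathcal L,\ 0<y<r,\ \ell(r)>0\right\}.$$

For $p\ge1$, the polynomials of degree at most $p$ with non-negative coefficients form an admissible class. Its price of anarchy is $\alpha_p=(1-p(p+1)^{-(p+1)/p})^{-1}$ [16]. In particular, $\alpha_1=4/3$.

**Proposition 2.4 ([7, 16])** *If the latency functions of $G$ lie in $\mathcal L$, then every flow of value $r$ has cost at least $r\cdot L(G,r)/\alpha(\mathcal L)$.*

Apply this to the Nash flow of an optimal subgraph, as in [17], and use Proposition 2.2 in the undirected case. We obtain the upper bound that our results will match.

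**Corollary 2.5** *If $\alpha(\mathcal L)$ is finite, then the trivial algorithm is an $\alpha(\mathcal L)$-approximation algorithm in both directed and undirected networks.*

**Remark 2.6** Each of our reductions uses finitely many fixed functions from $\mathcal L$, rescaled by rational factors. We prove that it is hard to estimate the optimal latency. This also rules out algorithms that only output a subgraph, provided that the equilibrium latency of that subgraph can be approximated efficiently. For polynomials this is done by convex programming. In general we adopt the encoding conventions of [17, Subsection 2.3].

### 2.4 Two Bounds on the Equilibrium Latency

The next two quantities let us treat directed and undirected networks together. For upper bounds we use

$$U(H,r)=\max\{L(H,r),\,L(\overline H,r)\},$$

which is non-decreasing in $r$.

**Proposition 2.7**

- (a) *If $H$ carries a flow of value 2 and cost at most $\delta$, then $U(H,1)\le\delta$.*
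- (b) *If $H$ consists of $H_1$ and $H_2$ in series, then $U(H,r)\le U(H_1,r)+U(H_2,r)$.*
- (c) *If $H$ consists of $H_1$ and $H_2$ in parallel, then $U(H,2r)\le\max\{U(H_1,r),U(H_2,r)\}$.*

*Proof:* Each of the following arguments applies to both $H$ and $\overline H$. Part (a) follows from Proposition 2.1(d). For (b), equilibrium latencies add in series.

For (c), a Nash flow of value $2r$ sends some amount $r'\le r$ through one of the parts $H_i$. Its restriction to $H_i$ is a Nash flow, so $H_i$ offers a path of latency $L(H_i,r')\le L(H_i,r)$. ■

For lower bounds we relax the equilibrium condition.

**Definition 2.8** A *timetable* for an $s$-$t$ flow $f$ is a real labeling $d$ of the vertices on its flow paths such that

$$d(w)-d(v)\ge\ell_e(f_e)\quad\text{for every edge }e=(v,w)\text{ with }f_e>0.$$

Its *duration* is $d(t)-d(s)$. Let $T(G,r)$ be the infimum of the durations of timetables for flows of value at least $r$ in $\overline G$.

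Labels never decrease along a flow path. Also, $d$ remains a timetable if we discard some flow paths and shorten the others to subpaths with common endpoints, because loads can only decrease. Proposition 2.1(b) gives the following.

**Proposition 2.9** *Every subgraph $H$ of $\overline G$ satisfies $L(H,r)\ge T(G,r)$. This remains true if the latency functions of $H$ are replaced by pointwise larger ones.*

## 3 Acyclic Switches

All of our reductions start from the following form of the PCP theorem.

**Proposition 3.1 ([1, 2])** *There is a constant $\phi\in(0,1)$ for which the following problem,* Gap-3SAT*, is NP-hard. Given a CNF formula with at most three literals per clause, distinguish "yes" instances, which are satisfiable, from "no" instances, in which every assignment satisfies at most a $1-\phi$ fraction of the clauses.*

We assume that the formula $\Phi$ has $m\ge2$ clauses, that each clause is a non-empty set of literals, and that every variable occurs.

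**Definition 3.2** A *switch* is a simple acyclic network $S$ of maximum degree three with four pairwise non-adjacent terminals of degree one. Two of them, $s_1$ and $s_2$, are sources, and the other two, $t_1$ and $t_2$, are sinks. Paths and flows from $s_1$ to $t_1$ are *red*, and those from $s_2$ to $t_2$ are *blue*.

- $S$ is *$\delta$-open* if it carries disjoint red and blue flows, each of value 2 and cost at most $\delta$.
- $S$ is *$\delta$-jammed* if $\overline S$ has no disjoint red and blue flows, each of value at least $\delta$, all of whose flow paths have latency less than 1.

**Theorem 3.3** *Let $\mathcal L$ be admissible and let $\delta\in(0,1)$. There is a polynomial-time algorithm that maps each instance of* Gap-3SAT *to a switch with latency functions in $\mathcal L$. The switch is $\delta$-open for "yes" instances and $\delta$-jammed for "no" instances.*

### 3.1 The Switch Graphs

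The graph depends on two positive integers $k$ and $N$, which we choose in Subsection 3.3.

A *fan from $u$ to $z_1,\dots,z_h$* consists of new vertices $u_1,\dots,u_h$, the path $u\to u_1\to\dots\to u_h$, and the edges $(u_i,z_i)$. Reversing all of these edges gives a *fan from $z_1,\dots,z_h$ to $u$*. Fans take the place of high-degree vertices.

We define *blocks* recursively. A block $D$ has four *ports*: $\mathrm{left}(D)$, $\mathrm{right}(D)$, $\mathrm{bot}(D)$, and $\mathrm{top}(D)$. Its edges are of three kinds: *rails*, *ramps*, and *supply edges*.

A block of height 0 consists of a rail from its left port to its right port, and a supply edge from its bottom port to its top port.

A block $D$ of height $j\ge1$ has four new ports and $m$ *children* $D_1,\dots,D_m$. These are blocks of height $j-1$, one for each clause. The block also has a *diamond* for each variable. A diamond consists of two internally disjoint directed paths with common endpoints, called the *tracks* of the variable's two literals. The internal vertices of a literal's track are one *junction* for each clause containing that literal, followed by one *tap*. All edges of diamonds are rails. We connect these pieces as follows.

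- **(A)** Join $\mathrm{left}(D)$, the children $D_1,\dots,D_m$, the diamonds, and $\mathrm{right}(D)$ in series, in this order, by new rails. Each child is entered at its left port and exited at its right port.
- **(B)** Add a fan of ramps from $\mathrm{bot}(D)$ to $\mathrm{bot}(D_1),\dots,\mathrm{bot}(D_m)$.
- **(C)** For each $i$, add a fan of ramps from $\mathrm{top}(D_i)$ to the junctions for clause $i$.
- **(D)** Add a fan of ramps from the taps to $\mathrm{top}(D)$.

Items (C) and (D) refer to the diamonds of $D$ itself, not to those of its children. A block of height $j$ contains $m^j$ supply edges.

The switch $S$ contains $N$ *outer blocks* $B_1,\dots,B_N$ of height $k$, connected as follows.

- Rails join $s_1,B_1,\dots,B_N,t_1$ in series, through the left and right ports.
- A fan with new vertices $p_1,\dots,p_N$ leads from $s_2$ to $\mathrm{bot}(B_1),\dots,\mathrm{bot}(B_N)$.
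- A fan with new vertices $q_1,\dots,q_N$ leads from $\mathrm{top}(B_1),\dots,\mathrm{top}(B_N)$ to $t_2$.

Note that $p_1$ is adjacent to $s_2$, and $q_1$ is adjacent to $t_2$. The edges of these two *outer fans* are not ramps.

The graph is simple and has maximum degree three. Every block is attached to the rest of the graph by exactly four edges, one at each port.

Blocks are acyclic by induction. A topological order lists the left and bottom ports, fan (B), the children in order, the fans (C), the diamonds in order, fan (D), and finally the right and top ports. Similarly, $S$ can be ordered as $s_1,s_2$, the first outer fan, $B_1,\dots,B_N$, the second outer fan, and $t_1,t_2$. Thus $S$ is a switch.

### 3.2 Crossings

A *horizontal crossing* of a block $D$ is a simple path in $\overline D$ from $\mathrm{left}(D)$ to $\mathrm{right}(D)$. It is *clean* if it uses only rails. A *vertical crossing* is a simple path in $\overline D$ from $\mathrm{bot}(D)$ to $\mathrm{top}(D)$. We record two properties.

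**(P1)** A horizontal crossing that is not clean uses a ramp. Indeed, no supply edge shares a vertex with a rail.

**(P2)** Every vertical crossing uses a supply edge in the forward direction. Indeed, only supply edges join the bottom ports and the fans (B) to the rest of the block.

The first lemma shows that the loss of blue capacity compounds from one height to the next.

**Lemma 3.4** *Let $\Phi$ be a "no" instance, and let $P$ be a clean horizontal crossing of a block $D$ of height $j$. There is a set $Z$ of at most $((1-\phi)m)^j$ supply edges such that every vertical crossing of $D$ that is vertex-disjoint from $P$ uses an edge of $Z$ in the forward direction.*

*Proof:* We use induction on $j$. For $j=0$, take the only supply edge.

Let $j\ge1$. The rails of $D$ form a series of single edges and diamonds. Hence $P$ contains a clean horizontal crossing of every child, and exactly one track of every diamond. Declare a literal false if its track in $D$ lies on $P$, and true otherwise. This is a truth assignment, so it satisfies at most $(1-\phi)m$ clauses. Let $Z$ be the union of the sets given by induction for the children of the satisfied clauses. Then $|Z|\le((1-\phi)m)^j$.

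Let $Q$ be a vertical crossing of $D$ that avoids $P$. It begins in fan (B) and leaves that fan at $\mathrm{bot}(D_i)$ for some $i$. The left and right ports of $D_i$ lie on $P$, so $Q$ can leave $D_i$ only at $\mathrm{top}(D_i)$. Thus $Q$ contains a vertical crossing of $D_i$.

Next, $Q$ enters the fan (C) of clause $i$, which it can leave only at a junction for that clause. This junction is not on $P$, so its literal is true and clause $i$ is satisfied. By induction, $Q$ uses an edge of $Z$ in the forward direction. ■

The second lemma handles the possibility that a red path travels along an outer fan.

**Lemma 3.5** *Let $\mathcal Q$ be a set of blue paths in $\overline S$, and suppose that some red path in $\overline S$ avoids all of their vertices. Call $B_i$* sealed *if $p_i$ and $q_i$ both lie on paths of $\mathcal Q$.*

- (a) *Every red path that avoids $\mathcal Q$ contains a horizontal crossing of every sealed block.*
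- (b) *Every path of $\mathcal Q$ contains a vertical crossing of some sealed block.*

*Proof:* For (a), let $B_i$ be sealed, and delete $p_i$ and $q_i$. Split the remaining vertices outside $B_i$ into two sets. The first contains $s_1,s_2,t_2$ and all $B_h,p_h,q_h$ with $h<i$. The second contains $t_1$ and all $B_h,p_h,q_h$ with $h>i$. No edge joins the two sets. The first is attached to $B_i$ only by the rail at $\mathrm{left}(B_i)$, and the second only by the rail at $\mathrm{right}(B_i)$. This proves (a).

For (b), let $Q\in\mathcal Q$. For some $i$ and $i'$, the path $Q$ begins with $s_2,p_1,\dots,p_i,\mathrm{bot}(B_i)$ and ends with $\mathrm{top}(B_{i'}),q_{i'},\dots,q_1,t_2$. Put $h=\min\{i,i'\}$. Then $B_h$ is sealed, so by (a), $Q$ avoids its left and right ports. If $h=i$, then $Q$ enters $B_h$ at the bottom and must leave at the top. If $h=i'$, then $Q$ leaves $B_h$ at the top and must have entered at the bottom. ■

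### 3.3 Proof of Hardness

*Proof of Theorem 3.3:* Decreasing $\delta$ only strengthens the claim, so assume that $\delta$ is rational. By rescaling an unbounded function, we can fix $\ell_0\in\mathcal L$ and a positive integer $M$ with

$$\ell_0(1)\le\delta/4\qquad\text{and}\qquad\ell_0(M)\ge1.$$

Let $k$ be the least integer with $(1-\phi)^k\le\delta/(8M)$. Let $E=O(m^{k+1})$ be the number of edges in a block of height $k$, and put

$$\eta=\frac{\delta}{4E},\qquad N=\left\lceil\frac{8M}{\delta\eta}\right\rceil,\qquad\Lambda=Nm^k.$$

Thus $S$ has $\Lambda$ supply edges. We assign latency functions as follows:

- rails and edges of the outer fans have latency 0;
- ramps have constant latency $\eta$;
- supply edges have latency $\ell_0(\Lambda x/2)$.

The number of edges of $S$ is

$$O(NE)=O(Mm^{2k+2}/\delta^2).\tag{1}$$

Since $M$, $k$, and $\delta$ are constants, the construction takes polynomial time.

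Suppose first that $\Phi$ is a "yes" instance. Fix a satisfying assignment and one true literal in each clause. Send two units of red flow along the rails, taking the track of the false literal in every diamond. This flow has cost zero.

For each supply edge, send $2/\Lambda$ units of blue flow as follows. The flow reaches the edge from $s_2$ through the first outer fan and the fans (B), and crosses it. Whenever it arrives at the top port of a child $D_i$ of a block $D$, it takes fan (C) to the junction of the chosen literal of clause $i$. It follows that track to the tap, and takes fan (D) to $\mathrm{top}(D)$. From the top of an outer block, it continues to $t_2$.

The only rail vertices used by the blue flow are internal vertices of true tracks, so the two flows are disjoint. Each blue flow path has latency at most $\ell_0(1)+E\eta\le\delta/2$. The blue flow therefore has value 2 and cost at most $\delta$, and $S$ is $\delta$-open.

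Now suppose that $\Phi$ is a "no" instance. Consider disjoint red and blue flows of positive value in $\overline S$ whose flow paths all have latency less than 1. We show that the blue value is less than $\delta$.

Every supply edge carries less than $2M/\Lambda$ blue flow, since otherwise its latency would be at least 1. Let $\mathcal Q$ be the set of blue flow paths, and fix one red flow path $P$. By Lemma 3.5(a), $P$ contains a horizontal crossing of every sealed block. It uses fewer than $1/\eta$ ramps, so by (P1), fewer than $1/\eta$ of these crossings fail to be clean.

In each sealed block that $P$ crosses cleanly, mark the supply edges given by Lemma 3.4. In every other sealed block, mark all $m^k$ supply edges. By Lemma 3.5(b), Lemma 3.4, and (P2), every blue flow path uses a marked edge in the forward direction. The blue value is therefore at most

$$\frac{2M}{\Lambda}\left(N(1-\phi)^km^k+\frac{m^k}{\eta}\right)=2M\left((1-\phi)^k+\frac1{\eta N}\right)\le\frac\delta4+\frac\delta4<\delta.$$

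Hence $S$ is $\delta$-jammed. ■

## 4 Linear Latency Functions

Corollary 2.5 gives a ratio of $4/3$ for linear latency functions. To match it, we place a switch in the middle of the Braess network.

**Theorem 4.1** *For every $\delta\in(0,1)$, there is a polynomial-time algorithm that maps an instance $\Phi$ of* Gap-3SAT *to a simple acyclic network $G$ with maximum degree three and linear latency functions. The network satisfies $L(G,1)=L(\overline G,1)=2$, and:*

- (i) *if $\Phi$ is a "yes" instance, then $U(H,1)\le\frac32+\delta$ for some subgraph $H$ of $G$;*
- (ii) *if $\Phi$ is a "no" instance, then $T(G,1)\ge2-\delta$.*

*Proof:* Let $S$ be the switch of Theorem 3.3 for the class of linear functions. Add vertices $s$ and $t$ and five edges:

- $(s,s_1)$ and $(t_2,t)$, with latency $x$;
- $(s,s_2)$ and $(t_1,t)$, with latency 1;
- $(s_1,t_2)$, with latency 0.

The resulting network $G$ is simple and acyclic, with maximum degree three. If all traffic takes $s\to s_1\to t_2\to t$, then this path has latency 2, and the first and last edges of every $s$-$t$ path have latency 1. Hence $L(G,1)=L(\overline G,1)=2$.

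For (i), let $R$ and $B$ be the subgraphs used by the red and blue flows of the open switch. Proposition 2.7(a) gives $U(R,1)\le\delta$ and $U(B,1)\le\delta$. Let $H$ consist of $R$, $B$, and the four edges at $s$ and $t$. Then $H$ has two parallel branches. At value $\frac12$, each branch has $U\le\frac12+\delta+1$ by Proposition 2.7(b). Now apply Proposition 2.7(c).

For (ii), suppose that a flow of value at least 1 in $\overline G$ has a timetable with $d(s)=0$ and $d(t)<2-\delta$. By scaling the flow down, we can assume that its value is 1. Say that a flow path has *type $(i,j)$* if it begins with $(s,s_i)$ and ends with $(t_j,t)$. No flow path has type $(2,1)$, since such a path has latency at least 2. Let $x$ and $y$ be the loads on $(s,s_1)$ and $(t_2,t)$. The paths of type $(1,1)$ then carry $1-y$ units, and those of type $(2,2)$ carry $1-x$ units.

We claim that $x,y<1-\delta$. We cannot have $x=y=1$, since every flow path would then have latency at least 2. If $y<1$, there is a flow path of type $(1,1)$. Its latency is at least $x+1$, so $x<1-\delta$. Symmetrically, $x<1$ implies $y<1-\delta$. The claim follows.

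Remove the first and last edges from the paths of types $(1,1)$ and $(2,2)$. This gives a red flow and a blue flow, each of value greater than $\delta$. Every vertex $v$ of the red flow satisfies

$$0\le d(v)\le d(t_1)\le d(t)-1<1,$$

and every vertex $v$ of the blue flow satisfies

$$1\le d(s_2)\le d(v)<2.$$

The two flows are therefore disjoint, and all of their flow paths have latency less than 1. Neither uses an edge between $s_1$ and $t_2$, because $s_1$ belongs to the red flow and $t_2$ to the blue flow. Both flows thus lie in $\overline S$, contradicting that $S$ is $\delta$-jammed. ■

In particular, it is NP-hard to tell whether deleting edges can save almost a quarter of the travel time or almost nothing. Since $(2-\delta)/(\frac32+\delta)\ge\frac43-2\delta$, Propositions 2.2 and 2.9 give the following.

**Corollary 4.2** *For every $\epsilon>0$, network design with linear latency functions is NP-hard to approximate within $\frac43-\epsilon$. This holds both in directed acyclic networks and in undirected networks, even if they are simple and have maximum degree three.*

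Under a stronger assumption, $\epsilon$ may shrink with the number $n$ of vertices.

**Corollary 4.3** *Fix $\gamma\in(0,1)$. Unless every problem in NP can be solved in quasi-polynomial time, no polynomial-time algorithm achieves the ratio $\frac43-2^{-(\log n)^{1-\gamma}}$ on either family of networks in Corollary 4.2.*

*Proof:* Logarithms are binary. For linear functions we can take $\ell_0(x)=\delta x/4$ and $M=\lceil4/\delta\rceil$, so that $k=O(\log(1/\delta))$. By (1), the size and running time of the reduction are $m^{O(\log(1/\delta))}$.

Choose $\log(1/\delta)=\lceil(\log m)^{1/\gamma}\rceil$. The reduction is then quasi-polynomial, and

$$(\log n)^{1-\gamma}=O\big((\log m)^{1/\gamma-\gamma}\big)=o(\log(1/\delta)).$$

For large $m$, the stated ratio is less than $\frac43-2\delta$, so it separates "yes" instances from "no" instances. ■

## 5 Extensions

### 5.1 Admissible Classes of Latency Functions

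In the linear case, the best design sends each user along a congestible edge for half of the trip and along a constant edge for the other half. Other classes call for other proportions. We obtain them by applying the construction of Section 4 recursively.

Fix an admissible class $\mathcal L$. A *module* is a simple acyclic network of maximum degree three, with latency functions in $\mathcal L$, whose source and sink have degree one.

**Definition 5.1** A pair $(x,c)$ with $x>0$ and $c\ge0$ is *hard* if some polynomial-time algorithm maps instances of Gap-3SAT to modules $G$ such that:

- (i) for "yes" instances, $U(H,1)\le c$ for some subgraph $H$ of $G$;
- (ii) for "no" instances, $T(G,x)\ge1$.

Increasing either coordinate preserves hardness.

**Lemma 5.2** *If $(x_1,c_1)$ and $(x_2,c_2)$ are hard and $\delta\in(0,1)$, then*

$$\left(\frac{x_1+x_2}{2}+\delta,\ \frac{c_1+c_2}{2}+\delta\right)$$

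*is hard.*

*Proof:* Given $\Phi$, build two copies $A_i$ and $A_i'$ of the module for $(x_i,c_i)$, for $i=1,2$. Also build the switch $S$ of Theorem 3.3. Connect them by edges of latency zero, as follows:

- a fan from a new source $s$ to the sources of $A_1$ and $A_2$;
- for each $i$, an edge from the sink of $A_i$ to $s_i$;
- for each $i$, an edge from $t_i$ to the source of $A'_{3-i}$;
- a fan from the sinks of $A_1'$ and $A_2'$ to a new sink $t$.

The result is a module $G$.

For a "yes" instance, keep the connecting edges, the good subgraphs of the four modules, and the red and blue subgraphs of $S$. Apart from an initial and a final edge of latency zero, this subgraph $H$ consists of two parallel branches. One passes through $A_1$ and $A_2'$, and the other through $A_2$ and $A_1'$. Proposition 2.7 gives

$$U(H,2)\le c_1+c_2+\delta.\tag{2}$$

For a "no" instance, we claim that

$$T(G,\,x_1+x_2+2\delta)\ge2.\tag{3}$$

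Suppose that a flow in $\overline G$ of at least this value has a timetable with $d(s)=0$ and $d(t)<2$. Every simple $s$-$t$ path in $\overline G$ traverses exactly one of $A_1,A_2$ from source to sink, then the switch, and then exactly one of $A_1',A_2'$ from source to sink.

Call $A_i$ or $A_i'$ *full* if it carries at least $x_i$ units, and *overfull* if it carries at least $x_i+\delta$ units. By Definition 5.1(ii), the labels rise by at least 1 across a full module. Hence no flow path traverses two full modules.

Some $A_i$ and some $A_j'$ are overfull. The flow through $A_i$ avoids $A_j'$, so all of it passes through $A'_{3-j}$. This module is therefore not full, although it carries at least $x_i$ units. It follows that $3-j\ne i$, that is, $j=i$.

We now have two flows in the switch.

- The flow through $A_i$ continues to $A'_{3-i}$. It crosses the switch from $s_i$ to $t_i$, on vertices with labels in $[1,2)$.
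- The flow through $A_i'$ comes from $A_{3-i}$. It crosses the switch from $s_{3-i}$ to $t_{3-i}$, on vertices with labels in $[0,1)$.

These are disjoint red and blue flows, in some order. Each has value at least $\delta$, and their flow paths have latency less than 1. This contradicts that $S$ is $\delta$-jammed, and proves (3).

Finally, replace every latency function $\ell(z)$ of $G$ by $\frac12\ell(2z)$. This halves the flow values and the latencies in (2) and (3), which gives the lemma. ■

**Theorem 5.3** *Let $\mathcal L$ be admissible, and let $1<\rho<\alpha(\mathcal L)$. Then $(1,1/\rho)$ is hard. Consequently, network design with latency functions in $\mathcal L$ is NP-hard to approximate within any constant below $\alpha(\mathcal L)$. This holds both in directed acyclic networks and in undirected networks, even if they are simple and have maximum degree three.*

*Proof:* Let $\mathcal H$ be the set of pairs $(x,c)\in[0,\infty)^2$ such that $(x+\epsilon,c+\epsilon)$ is hard for every $\epsilon>0$. This set is closed, because increasing a coordinate preserves hardness. By Lemma 5.2, it contains the midpoint of any two of its points. Hence $\mathcal H$ is convex.

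Choose $\ell\in\mathcal L$ and $0<y<r$ for which the ratio in Definition 2.3 exceeds $\rho$. A single edge with latency $z\mapsto\ell(yz)/\ell(r)$ shows that $(r/y,\ \ell(y)/\ell(r))\in\mathcal H$. A single edge with constant latency 1 shows that $(0,1)\in\mathcal H$. For every $\lambda\in[0,1]$, we therefore have

$$\left(\lambda\,\frac ry,\ \ \lambda\,\frac{\ell(y)}{\ell(r)}+1-\lambda\right)\in\mathcal H.$$

At $\lambda=y/r$, the first coordinate is 1 and the second is

$$\frac{y\,\ell(y)+(r-y)\,\ell(r)}{r\,\ell(r)}<\frac1\rho.$$

For slightly smaller $\lambda$, the first coordinate is below 1 and the second is still below $1/\rho$. Thus $(1,1/\rho)$ is hard. The remaining claims follow from Propositions 2.2 and 2.9. ■

**Corollary 5.4** *Fix $p\ge1$, and consider polynomials of degree at most $p$ with non-negative coefficients. In directed acyclic networks and in undirected networks, the trivial algorithm achieves the ratio $\alpha_p$, and achieving any smaller constant is NP-hard.*

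For example, the threshold is about $1.626$ for quadratic latency functions and about $2.15$ for quartic ones.

### 5.2 Further Extensions

Our lower bounds concern timetables, so they also apply to designers with more power. We consider two such problems.

In the *one-way problem*, the input is an undirected network, and the designer may forbid either or both directions of each edge. In the *tax problem* of [6], the designer adds a non-negative constant to each latency function. The objective is then the equilibrium value of latency plus tax.

**Corollary 5.5** *For admissible $\mathcal L$, both problems are NP-hard to approximate within any constant below $\alpha(\mathcal L)$, in simple networks of maximum degree three. For the tax problem, this holds in both directed acyclic and undirected networks. When $\alpha(\mathcal L)$ is finite, leaving the network unchanged achieves this ratio.*

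*Proof:* Use the instances of Theorem 5.3. In a "no" instance, Proposition 2.9 bounds the objective of every solution from below by 1. In a "yes" instance, the designer can realize the good subgraph $H$, either by forbidding the other edges or by placing a tax of $U(H,1)$ on each of them.

For the upper bound, every solution induces a flow whose cost is at most its value times the objective. Apply Proposition 2.4 to this flow. ■

The switch also gives a result that does not involve equilibria.

**Corollary 5.6** *Fix $\delta\in(0,1)$. Given an acyclic graph of maximum degree three with edge capacities and two terminal pairs, it is NP-hard to distinguish the following cases:*

- (i) *the pairs can be joined by disjoint flows of value 1 each that respect the capacities;*
- (ii) *they cannot be joined by disjoint flows of value $\delta$ each that respect the capacities, even if edge directions are ignored.*

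*Proof:* Use the graph of Subsection 3.1 with $(1-\phi)^k<\delta$ and $N=\lfloor E/\delta\rfloor+1$, where $E$ is the number of edges in an outer block. Give supply edges capacity $1/(Nm^k)$, ramps capacity $1/N$, and all other edges capacity 1. For a "yes" instance, halve the two flows from the proof of Theorem 3.3. Each outer block then carries $1/N$ units of blue flow, and all capacities are respected.

For a "no" instance, consider disjoint flows in which the red value is at least $\delta$. The ramps of an outer block carry at most $E/N<\delta$ units in total. By Lemma 3.5(a) and (P1), every sealed block is therefore crossed cleanly by some red flow path. Lemmas 3.4 and 3.5(b) now bound the blue value by

$$N\cdot\frac{((1-\phi)m)^k}{Nm^k}=(1-\phi)^k<\delta.\qquad■$$

## 6 Future Work

Our switch contains the incidence structure of a formula produced by the PCP theorem, and is far from planar.

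**Open Question 1** Is there a polynomial-time algorithm with a constant ratio below $4/3$ for linear latency functions in planar networks?

We used an unbounded latency function only to prevent a few supply edges from carrying all of the blue flow.

**Open Question 2** Is the trivial algorithm optimal in acyclic networks when congestion can increase the latency of an edge by at most a fixed factor?
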